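\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\Norm#1{\left\| #1 \right\|}
\def\Lap{\mathcal{L}}
\def\E{\mathcal{E}}
\def\Ekin{\E_{\mathrm{kin}}}
\def\Emet{\E_{\mathrm{met}}}
\def\f{\mathfrak{f}}

\title{The asymptotic cost of Fiedler robustness:\\ stars and nearly Ramanujan networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
For every exponent $0<\gamma<1$ we determine, as the number $n$ of vertices tends to infinity, the least metabolic cost $\sum C_{ij}^\gamma$ of a weighted graph with Fiedler number one. The cost per vertex converges to the smaller of $1$ and $\min_d \frac d2(d-2\sqrt{d-1})^{-\gamma}$, where $d\geq3$ runs over the integers. The two regimes meet at $\gamma_*=0.892479\ldots$ For $\gamma<\gamma_*$ and large $n$, the only minimizers are stars. For $\gamma>\gamma_*$, apart from a sequence of exponents at which two degrees tie, minimizers are asymptotically regular of degree at least $103$, with equal conductivities and few short loops. We apply these results to the Fiedler-constrained transportation energy proposed by Haskovec and Vyb\'\i ral, on large complete graphs with equal edge lengths. There we treat weak sources and, if $\gamma<\gamma_*$, a single source of any strength with equal sinks. The method also gives the Alon--Boppana bound for the Fiedler number, with its exact constant, for weighted irregular graphs of any fixed average degree at least $29$.

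\section{Introduction}

This paper concerns the amount of material that is needed to build a robust transportation network. We work with the discrete model of Hu and Cai \cite{HC}, in which the conductivities $C_{ij}$ of the edges of a graph minimize the sum of a pumping power and a metabolic cost proportional to $C_{ij}^\gamma$. Blood vessels and leaf veins are described by exponents between $1/2$ and $1$. For $\gamma<1$ the minimizers have no loops \cite{BHMR}, in contrast to most living networks. Loops reappear under fluctuating loads or random damage \cite{Corson,KSM}, possibly through a discontinuous transition \cite{KRW}; see also \cite{Tovar} for a recent study of the role of the cost exponent.

Haskovec and Vyb\'\i ral \cite{HV} measure robustness by the Fiedler number $\f[C]$, the second smallest eigenvalue of the weighted Laplacian. Their analysis is confined to $\gamma=1$. It rests on Fiedler's inequality \cite{Fiedler}, by which the total conductivity of a network with $n$ vertices is at least $\frac{n-1}{2}\f[C]$, with equality for the uniform complete graph. For $\gamma<1$ their functional is in general unbounded from below, and they propose to minimize the energy under the constraint $\f[C]\geq\mu$ instead. This problem is nonconvex. The cost favors a few thick edges, while the constraint favors many thin ones.

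Our first aim is to find the counterpart of Fiedler's inequality for concave costs. We prove that, for every fixed $\gamma\in(0,1)$, all networks on $n\to\infty$ vertices satisfy
\begin{equation}\label{eq:intro}
 \sum_{i<j} C_{ij}^\gamma\geq(\kappa(\gamma)-o(1))\,n\,\f[C]^\gamma,\qquad
 \kappa(\gamma):=\min\left\{1,\ \min_{d\in\N,\ d\geq3}\frac{d}{2\,(d-2\sqrt{d-1})^{\gamma}}\right\},
\end{equation}
and that the constant $\kappa(\gamma)$ is optimal. The value $1$ belongs to the star. The other values belong to $d$-regular graphs that asymptotically attain the Ramanujan bound. No use of hubs, unequal degrees or unequal conductivities gives a smaller constant.

Our second aim is to describe the optimal networks. They change abruptly at
\begin{equation}\label{eq:gstar}
 \gamma_*:=\frac{\log(103/2)}{\log(103-2\sqrt{102})}=0.892479\ldots
\end{equation}
If $\gamma<\gamma_*$ and $n$ is large, stars are the only minimizers, so that the Fiedler constraint does not create a single loop. Now let $\gamma>\gamma_*$, and suppose that the optimal degree $d$ in \eqref{eq:intro} is unique, which excludes only a sequence of exponents tending to $1$. Then the minimizers are asymptotically $d$-regular and locally tree-like, with $d\geq103$, and for large $n$ they have more than $50n$ independent loops. On the complete graph with equal edge lengths, these conclusions survive the addition of the pumping power: the first one for a single source of any strength with equal sinks, the second one for weak sources.

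For regular graphs with equal weights, \eqref{eq:intro} follows from the Alon--Boppana theorem \cite{Nilli}. The difficulty is to exclude all other networks. The extensions of that theorem by Hoory \cite{Hoory} and Jiang \cite{Jiang} concern the adjacency spectrum of irregular graphs. Polyanskii and Sadykov \cite{PS} admit weights, but require equal weighted degrees. Srivastava and Trevisan \cite{ST} admit arbitrary weights and bound the ratio of the extreme nonzero Laplacian eigenvalues, under a girth assumption and to leading order for large degree. Ramanujan-like optimal networks were observed numerically in \cite{DHM}, and Kolokolnikov \cite{Kol,Kol2} compared the Fiedler numbers of regular, biregular and complete bipartite graphs. As a by-product, we prove that for fixed $d\geq29$ every network with average degree $d$ and mean edge weight one has Fiedler number at most $d-2\sqrt{d-1}+o(1)$. Neither regularity nor large girth is assumed.

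As in \cite{Hoory,Jiang}, we pass to the universal covering tree, where we use the classical recursion for the Green function, see \cite{Aomoto,GK}. From it we extract a division of the demand of each vertex into shares carried by its edges. The two shares of an edge force a lower bound on its conductivity, and this reduces the problem to an inequality for one edge. The shares resemble the incidence labelings of Lu and Man \cite{LM}. The integrality of the degree is enforced by the two-slope subadditive function of integer programming \cite{GJ}.

The inequality \eqref{eq:intro} holds on every underlying graph, but its sharpness and the structure results refer to the complete graph. We make no claim about the shape of optimal planar networks, and we do not try to optimize the size of $n$ from which our statements hold.

The plan of the paper is the following. Section \ref{sec:model} introduces the model and the two competing families of networks. Section \ref{sec:shares} constructs the shares, and Section \ref{sec:cost} proves \eqref{eq:intro}. In Section \ref{sec:structure} we identify the optimal networks and include the pumping power. Section \ref{sec:AB} contains the Alon--Boppana bounds. The subadditive function is constructed in the Appendix.

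\section{The model}\label{sec:model}

Let $V$ be a set of $n$ vertices. A \emph{network} is a symmetric matrix $C=(C_{ij})_{i,j\in V}$ with nonnegative entries and zero diagonal. Its edges are the unordered pairs $e=(i,j)$ with $C_e=C_{ij}>0$, and sums over $e$ count each edge once. We write $w_i:=\sum_jC_{ij}$ for the weighted degrees. The Laplacian $\Lap=\Lap[C]$ is defined by $x^T\Lap x=\sum_{e=(i,j)}C_e(x_i-x_j)^2$, and $\f[C]$ is its second smallest eigenvalue. Equivalently, $\f[C]$ is the largest number for which
\begin{equation}\label{eq:poincare}
 x^T\Lap x\geq\f[C]\,\min_{t\in\R}\sum_{i\in V}(x_i-t)^2\qquad\text{for all }x\in\R^V.
\end{equation}
If $x$ is supported on $Y\subset V$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:local}
 x^T\Lap x\geq\f[C]\left(1-\frac{|Y|}{n}\right)\Norm{x}^2 .
\end{equation}
In particular, the edges leaving $Y$ have total conductivity at least $\f[C]\,|Y|(1-|Y|/n)$.

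Let lengths $L_{ij}=L_{ji}>0$ and sources $S\in\R^V$ with $\sum_iS_i=0$ be given. The fluxes $Q_{ij}=C_{ij}(P_i-P_j)/L_{ij}$ are generated by pressures $P_i$ which solve the Kirchhoff law $\sum_jQ_{ij}=S_i$. For $\nu>0$, the energy of \cite{HC} is
\[
 \E[C]=\Ekin[C]+\Emet[C],\qquad \Ekin[C]:=\sum_e\frac{Q_e^2}{C_e}L_e,\qquad \Emet[C]:=\frac\nu\gamma\sum_eC_e^\gamma L_e .
\]
For $0<\gamma<1$ and $\mu>0$, the problem proposed in \cite[Section 4]{HV} reads
\begin{equation}\label{eq:problem}
 \text{minimize }\E[C]\quad\text{subject to}\quad\f[C]\geq\mu .
\end{equation}
Minimizers exist, because $\E$ is continuous and coercive on the closed constraint set.

\subsection{The cost of robustness}

We first isolate the expense caused by the constraint. Put
\[
 M_\gamma[C]:=\sum_eC_e^\gamma,\qquad m_n(\gamma):=\min\{M_\gamma[C];\ \f[C]\geq1\},
\]
where the minimum is taken over all networks on $n$ vertices. By homogeneity, $m_n(\gamma)$ is the best constant in the inequality $M_\gamma[C]\geq m_n(\gamma)\f[C]^\gamma$. Since $c\mapsto c^\gamma$ is subadditive, we have $\sum_iw_i^\gamma\leq2M_\gamma[C]$, and therefore
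\begin{equation}\label{eq:hubs}
 |\{i\in V;\ w_i>W\}|\leq2W^{-\gamma}M_\gamma[C]\qquad\text{for all }W>0.
\end{equation}
For real $x>2$ we define
\[
 \rho(x):=x-2\sqrt{x-1}=(\sqrt{x-1}-1)^2,\qquad R(x)=R_\gamma(x):=\frac x2\,\rho(x)^{-\gamma}.
\]
The function $\rho$ is increasing, and we extend it by $\rho(2)=0$.

\begin{example}\label{ex:star}
For $n\geq3$, the star with unit conductivities has Fiedler number $1$. Hence $m_n(\gamma)\leq n-1$.
\end{example}

\begin{example}\label{ex:regular}
Fix an integer $d\geq3$. By Friedman's theorem \cite{Friedman,Bordenave}, for $n\to\infty$ with $nd$ even there are simple $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}+o(1)$. With a common conductivity $1/\rho(d)+o(1)$ they satisfy $\f\geq1$ and $M_\gamma=(R(d)+o(1))n$. If $nd$ is odd, take such a network on $n+1$ vertices and identify two vertices, adding the conductivities of parallel edges. This does not increase $M_\gamma$ and, by \eqref{eq:poincare}, it does not decrease $\f$. Hence $m_n(\gamma)\leq(R(d)+o(1))n$.
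\end{example}

\subsection{The critical exponent}\label{sec:critical}

With $t=\sqrt{x-1}$, differentiation gives
\begin{equation}\label{eq:dR}
 \frac{xR'(x)}{R(x)}=1-\gamma-\gamma u(x),\qquad u(x):=\frac{t+1}{t(t-1)} .
\end{equation}
The function $u$ decreases strictly from $+\infty$ to $0$. Thus $R$ decreases strictly up to a point $x_0=x_0(\gamma)$ and increases strictly afterwards. The point $x_0$ increases with $\gamma$, and $x_0\sim(1-\gamma)^{-2}$ as $\gamma\to1$. We call an integer $d\geq3$ an \emph{optimal degree} if it minimizes $R$ among such integers. There are at most two optimal degrees, and they are consecutive.

For $d=3,4,5$ we have $\rho(d)\leq1$, so $R(d)>1$. For $d\geq6$ we have $\rho(d)>1$ and $R_\gamma(d)=\rho(d)^{\gamma_d-\gamma}$, where $\gamma_d:=\log(d/2)/\log\rho(d)$. Direct evaluation yields
\[
 \gamma_{102}=0.8924807\ldots,\qquad\gamma_{103}=\gamma_*=0.8924794\ldots,\qquad\gamma_{104}=0.8924795\ldots
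\]
So for $\gamma=\gamma_*$ we have $R(103)=1<\min\{R(102),R(104)\}$, and $103$ is the only optimal degree. It follows that
\[
 \kappa(\gamma)=1\quad\text{for }\gamma\leq\gamma_*,\qquad\kappa(\gamma)<1\quad\text{for }\gamma>\gamma_* .
\]
The ratio $R_\gamma(d)/R_\gamma(d+1)$ increases strictly with $\gamma$. For $\gamma\geq\gamma_*$ we therefore have $x_0>102$, and all optimal degrees are at least $103$. The optimal degree is unique except for a sequence of exponents tending to $1$.

\section{Localizing the Fiedler constraint}\label{sec:shares}

This section does not depend on $\gamma$. We replace the spectral constraint by linear conditions at the vertices and algebraic conditions on the edges.

\subsection{Admissible triples}

\begin{definition}\label{def:adm}
A triple $(c,p,q)$ with $c>0$, $0\leq p,q\leq c$ and $p+q\leq1$ is \emph{admissible} if either $pq=0$ or
\begin{equation}\label{eq:adm}
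 \left(1-\frac pc\right)\left(1-\frac qc\right)\geq\left(\sqrt{p(1-q)}+\sqrt{q(1-p)}\right)^2 .
\end{equation}
\end{definition}

When $1/p$ and $1/q$ are integers, \eqref{eq:adm} says that the biregular tree with these degrees and with conductivities $c$ has no Laplacian spectrum below $1$, compare \cite{Kol2}. We shall not use this interpretation. Let
\[
 \psi(c):=\frac{2c}{1+2\sqrt c+2c}.
\]
This function is increasing, and substituting $\sqrt{x-1}=1+c^{-1/2}$ shows that
\begin{equation}\label{eq:psi}
 \psi(1/\rho(x))=2/x\qquad\text{for all }x>2 .
\end{equation}

\begin{lemma}\label{lem:triples}
Let $(c,p,q)$ be admissible with $p,q>0$. Then
\begin{equation}\label{eq:linear}
 p+q\leq\max\left\{\frac c{1+c},\,\psi(c)\right\}.
\end{equation}
If moreover $p,q\leq1/26$, then
\begin{equation}\label{eq:mean}
 c\geq\frac12\left(\frac1{\rho(1/p)}+\frac1{\rho(1/q)}\right).
\end{equation}
\end{lemma}

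\begin{proof}
Put $s:=p+q$ and $y:=\sqrt{pq}\in[0,s/2]$. The right-hand side of \eqref{eq:adm} equals $1-(\sqrt{(1-p)(1-q)}-\sqrt{pq})^2$. Hence \eqref{eq:adm} is equivalent to
\[
 \frac sc\leq\frac{y^2}{c^2}+\left(\sqrt{1-s+y^2}-y\right)^2 .
\]
The expression in parentheses is nonnegative and convex in $y$, so the right-hand side is convex in $y$. The inequality must therefore hold also for $y=0$ or for $y=s/2$. In the first case $s\leq c/(1+c)$. In the second case \eqref{eq:adm} holds with $p$ and $q$ replaced by $s/2\leq c$. Taking square roots, we get $1/c\leq\rho(2/s)$, and $s\leq\psi(c)$ by \eqref{eq:psi}. This proves \eqref{eq:linear}.

Now let $q\leq p\leq1/26$. Define $r_1:=\rho(1/p)^{-1/2}$ and $r_2:=\rho(1/q)^{-1/2}$, so that $r_2\leq r_1\leq1/4$. Set
\[
 \bar c:=\frac{r_1^2+r_2^2}2,\qquad z:=\frac{r_1^2-r_2^2}{r_1^2+r_2^2},\qquad A_1:=\frac p{r_1^2},\qquad A_2:=\frac q{r_2^2}.
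\]
Then $1-A_1=2\sqrt{p(1-p)}$ and $1-A_2=2\sqrt{q(1-q)}$. By the inequality of arithmetic and geometric means, the right-hand side of \eqref{eq:adm} is at least $(1-A_1)(1-A_2)$. On the other hand, $p/\bar c=A_1(1+z)$ and $q/\bar c=A_2(1-z)$, whence
\begin{equation}\label{eq:diff}
 \left(1-\frac p{\bar c}\right)\left(1-\frac q{\bar c}\right)-(1-A_1)(1-A_2)=A_1A_2\,z\left(\frac1{A_1}-\frac1{A_2}-z\right).
\end{equation}
By \eqref{eq:psi} we have $1/A_k=1+2r_k+2r_k^2$. Therefore
\[
 \frac1{A_1}-\frac1{A_2}=2(r_1-r_2)(1+r_1+r_2)\leq3(r_1-r_2)\leq\frac{r_1-r_2}{r_1}\leq z,
\]
and \eqref{eq:diff} is nonpositive. The left-hand side of \eqref{eq:adm} is strictly increasing in $c\geq p$. Thus $c<\bar c$ would contradict \eqref{eq:adm}.
\end{proof}

\subsection{Construction of the shares}

\begin{proposition}\label{prop:shares}
Let $\delta,\eta\in(0,1)$ and $W\geq1$, and let $n$ be sufficiently large in terms of these numbers. For every network with $\f[C]\geq1+\delta$ there exist \emph{shares} $p_{ij}\in[0,\min\{C_{ij},1\}]$, $i,j\in V$, such that
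\begin{enumerate}
\item[(a)] $\sum_jp_{ij}\geq1$ whenever $w_i\leq W$,
\item[(b)] $(C_{ij},p_{ij},p_{ji})$ is admissible whenever $C_{ij}>\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G_0$ be the graph on $V_0:=\{i\in V;\ w_i\leq W\}$ whose edges are the pairs with $C_{ij}>\eta$. Its degrees are at most $W/\eta$. We write $i\sim j$ for adjacency in $G_0$.

\emph{Step 1: positivity on trees.} Let $T$ be a finite tree with a map $\pi:T\to V_0$ that sends the neighbors of each $s\in T$ injectively to neighbors of $\pi(s)$ in $G_0$. Give the edge $(s,s')$ of $T$ the weight $C_{\pi(s)\pi(s')}$, let $A_T$ be the weighted adjacency matrix, and put
\[
 Z_T:=\mathrm{diag}(w_{\pi(s)}-1)-A_T .
\]
We claim that $Z_T\geq\delta/4$ in the sense of quadratic forms.

Suppose first that $|T|\leq\delta n/4$. Given $y\in\R^T$, define $x\in\R^V$ by $x_i:=(\sum_{\pi(s)=i}y_s^2)^{1/2}$. The edges of $T$ lying over $(i,j)$ form a matching, so the sum of $y_sy_{s'}$ over them is at most $x_ix_j$. Since $x\geq0$, inequality \eqref{eq:local} yields
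\[
 y^TZ_Ty\geq x^T\Lap x-\Norm x^2\geq\left((1+\delta)(1-\delta/4)-1\right)\Norm x^2\geq\frac\delta2\Norm y^2 .
\]

For general $T$, fix a root and let $r:=\lceil4W/\delta\rceil$. For $k=1,\dots,r$, obtain $Z^{(k)}$ from $Z_T$ by erasing the off-diagonal entries of those edges whose endpoint farther from the root has depth congruent to $k$ modulo $r$. The blocks of $Z^{(k)}$ belong to subtrees with at most $(1+W/\eta)^r$ vertices. For large $n$ this number is at most $\delta n/4$, so $Z^{(k)}\geq\delta/2$. Every edge is erased exactly once, and $\Norm{A_T}\leq W$. Hence
\[
 Z_T=\frac1r\sum_{k=1}^rZ^{(k)}-\frac1rA_T\geq\frac\delta2-\frac Wr\geq\frac\delta4 .
\]

\emph{Step 2: the Green function.} For $i\sim j$, let $T$ be the tree of nonbacktracking walks in $G_0$ that start at $i$, have length at most $k$, and do not make their first step to $j$. The map $\pi$ assigns to a walk its last vertex. Let $g^{(k)}_{ij}$ be the diagonal entry of $Z_T^{-1}$ at the root $o$. It lies in $(0,4/\delta]$. It also equals $\max_y(2y_o-y^TZ_Ty)$, so it is nondecreasing in $k$ and has a limit $g_{ij}>0$. The Schur complement formula gives
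\[
 \frac1{g_{ij}^{(k+1)}}=w_i-1-\sum_{l\sim i,\ l\neq j}C_{il}^2\,g^{(k)}_{li}.
\]
Applied to the tree in which all first steps are allowed, the same formula gives $w_i-1-\sum_{l\sim i}C_{il}^2g_{li}^{(k)}\geq\delta/4$ for every $i\in V_0$.

Put $a_{ij}:=C_{ij}g_{ji}$ if $i\sim j$, and $a_{ij}:=0$ otherwise. Letting $k\to\infty$, we obtain for $i\in V_0$
\begin{equation}\label{eq:h}
 h_i:=\sum_{j\in V}C_{ij}(1-a_{ij})-1>0,\qquad h_i=C_{ij}\left(\frac1{a_{ji}}-a_{ij}\right)\quad\text{for all }j\sim i .
\end{equation}

\emph{Step 3: the shares.} For $i\in V_0$, the numbers $\tilde p_{ij}:=C_{ij}(1-a_{ij})/(1+h_i)$ satisfy $\sum_j\tilde p_{ij}=1$ and $\tilde p_{ij}\leq C_{ij}$. Let $p_{ij}$ be the point of $[0,1]$ nearest to $\tilde p_{ij}$. For $i\notin V_0$, let $p_{ij}:=0$. Then (a) holds, and (b) holds whenever $p_{ij}p_{ji}=0$.

It remains to consider an edge with $c:=C_{ij}>\eta$ and two positive shares. Then $i\sim j$, and both $a:=a_{ij}$ and $b:=a_{ji}$ lie in $(0,1)$. With $d_1:=1/\tilde p_{ij}$ and $d_2:=1/\tilde p_{ji}$, equation \eqref{eq:h} becomes
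\begin{equation}\label{eq:d12}
 d_1-\frac1c=(d_1-1)a+\frac1b,\qquad d_2-\frac1c=\frac1a+(d_2-1)b .
\end{equation}
The first identity implies $(d_1-1)(1-a)>(1-b)/b$, and the second one implies $(d_2-1)(1-b)>(1-a)/a$. Thus $d_1,d_2>1$ and $(d_1-1)(d_2-1)>1$. This means that $\tilde p_{ij}+\tilde p_{ji}<1$, and in particular that no truncation took place. Finally, we multiply the two identities in \eqref{eq:d12} and apply the Cauchy--Schwarz inequality:
\[
 \left(d_1-\frac1c\right)\left(d_2-\frac1c\right)\geq\left(\sqrt{d_1-1}+\sqrt{d_2-1}\right)^2 .
\]
Division by $d_1d_2$ gives \eqref{eq:adm}.
\end{proof}

\section{The cost of robustness for $\gamma<1$}\label{sec:cost}

We now charge a price $\theta(p)$ for a share $p$. A linear price would lead to the minimum of $R$ over real degrees. To reach the minimum over integers, we need a small correction, which is constructed in the Appendix.

\begin{lemma}\label{lem:theta}
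Let $\gamma\in[\gamma_*,1)$, $\eps:=1-\gamma$ and $\kappa:=\kappa(\gamma)$. Then
\begin{equation}\label{eq:far}
 R(x)>\kappa\,(1+\eps/150)\qquad\text{for }2<x\leq50 .
\end{equation}
Moreover, there is a subadditive function $\theta:[0,\infty)\to[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\theta(0)=0$, $\theta(1)=\kappa$, and $\theta(p)+\theta(1-p)\leq\kappa$ for $p\in[0,1]$,
\item[(ii)] all difference quotients of $\theta$ lie between $\kappa(1-\eps/150)$ and $\kappa(1+\eps/150)$,
\item[(iii)] $\theta(p)\leq pR(1/p)=\frac12\rho(1/p)^{-\gamma}$ for $0<p<1/2$, with equality only if $1/p$ is an optimal degree.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:edge}
Let $\gamma\in[\gamma_*,1)$. Every admissible triple satisfies
\[
 \theta(p)+\theta(q)\leq\min\{c^\gamma,\kappa\}.
\]
If $\gamma>\gamma_*$ and the optimal degree $d$ is unique, then $\theta(p)+\theta(q)<c^\gamma$ unless $(c,p,q)=(1/\rho(d),1/d,1/d)$.
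\end{lemma}

\begin{proof}
Since $\theta$ is increasing and $q\leq1-p$, property (i) gives $\theta(p)+\theta(q)\leq\kappa\leq1$. This settles the case $c\geq1$, including the strict inequality for $\gamma>\gamma_*$. Let $c<1$ and, without loss of generality, $p\geq q$.

If $q=0$, then (i) and (ii) imply
\[
 \theta(p)\leq\kappa\left(p+\frac\eps{150}\min\{p,1-p\}\right)\leq\kappa p\,(1+\eps(1-p))\leq\kappa p^{1-\eps}\leq\kappa c^\gamma .
\]

If $0<q\leq p\leq1/26$, we use (iii), the concavity of $c\mapsto c^\gamma$ and \eqref{eq:mean} to get
\[
 \theta(p)+\theta(q)\leq\frac12\left(\rho(1/p)^{-\gamma}+\rho(1/q)^{-\gamma}\right)\leq c^\gamma .
\]
When $d$ is unique, equality forces $p=q=1/d$ and then $c=1/\rho(d)$.

Finally, let $q>0$ and $p>1/26$, so that $c>1/26$. By (ii), $\theta(p)+\theta(q)\leq\kappa(1+\eps/150)(p+q)$. If $p+q\leq c/(1+c)$, this is less than $c\leq c^\gamma$. Otherwise \eqref{eq:linear} and \eqref{eq:psi} give $p+q\leq2/x$, where $\rho(x)=1/c<26<\rho(50)$. Then \eqref{eq:far} yields $\theta(p)+\theta(q)<2R(x)/x=c^\gamma$.
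\end{proof}

We record the resulting lower bound in a local form, which will be needed in Section \ref{sec:star}.

\begin{proposition}\label{prop:local}
Let $\gamma,\delta\in(0,1)$ and $W\geq1$, and let $n$ be sufficiently large in terms of these numbers. If $\f[C]\geq1$ and $X$ is any set of vertices with $w_i\leq W$ for all $i\in X$, then
\[
 \sum_{e\cap X\neq\emptyset}\min\{C_e,1\}^\gamma\geq(1-\delta)\,\kappa(\gamma)\,|X| .
\]
\end{proposition}

\begin{proof}
The left-hand side is nonincreasing in $\gamma$, and $\kappa=1$ on $(0,\gamma_*]$. So we may assume $\gamma\geq\gamma_*$. Choose $\eta\in(0,1)$ with $3\eta^{1-\gamma}\leq1/2$ and apply Proposition \ref{prop:shares} to the network $c:=(1+\delta)C$, with $2W$ in place of $W$. By subadditivity and monotonicity of $\theta$,
\begin{equation}\label{eq:vertex}
 \sum_j\theta(p_{ij})\geq\theta(1)=\kappa\qquad\text{for all }i\in X .
\end{equation}
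An edge $e=(i,j)$ with $c_e\leq\eta$ satisfies
\begin{equation}\label{eq:thin}
 \theta(p_{ij})+\theta(p_{ji})\leq3c_e\leq c_e^\gamma/2 .
\end{equation}
Together with Lemma \ref{lem:edge}, this shows that every edge satisfies
\[
 \theta(p_{ij})+\theta(p_{ji})\leq\min\{c_e,1\}^\gamma\leq(1+\delta)\min\{C_e,1\}^\gamma .
\]
Summing \eqref{eq:vertex} over $i\in X$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:cost}
For every $\gamma\in(0,1)$,
\[
 \lim_{n\to\infty}\frac{m_n(\gamma)}n=\kappa(\gamma)=\min\left\{1,\ \min_{d\in\N,\ d\geq3}\frac{d}{2\,(d-2\sqrt{d-1})^{\gamma}}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Examples \ref{ex:star} and \ref{ex:regular}. Let $C$ attain $m_n(\gamma)\leq n$. By \eqref{eq:hubs}, at least $(1-2W^{-\gamma})n$ vertices have $w_i\leq W$. For large $n$, Proposition \ref{prop:local} gives $m_n(\gamma)\geq(1-\delta)(1-2W^{-\gamma})\kappa(\gamma)n$. Now let $\delta\to0$ and $W\to\infty$.
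\end{proof}

\begin{remark}
On any underlying graph whose edge lengths are at least $\ell>0$, Theorem \ref{thm:cost} implies
\[
 \Emet[C]\geq\frac{\nu\ell}\gamma\,(\kappa(\gamma)-o(1))\,n\,\f[C]^\gamma ,
\]
where $o(1)$ depends only on $n$ and $\gamma$. This is the concave version of the estimate behind \cite[Lemma 3]{HV}. As $\gamma\to1$, the constant $\kappa(\gamma)$ tends to Fiedler's value $1/2$.
\end{remark}

\section{Structure of optimal robust networks}\label{sec:structure}

\subsection{Stars are the only minimizers for $\gamma<\gamma_*$ and large $n$}\label{sec:star}

Below the critical exponent, the error term in Theorem \ref{thm:cost} can be removed.

\begin{theorem}\label{thm:star}
Let $0<\gamma<\gamma_*$. There exists $n_0(\gamma)$ such that every network $C\neq0$ on $n\geq n_0(\gamma)$ vertices satisfies
\[
 M_\gamma[C]\geq(n-1)\,\f[C]^\gamma ,
\]
with equality if and only if $C$ is a spanning star with equal conductivities.
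\end{theorem}

\begin{proof}
Assume that $\f[C]\geq1$ and $M_\gamma[C]\leq n-1$. We must show that, for large $n$, the network is a star with unit conductivities. The letter $K$ denotes constants that depend only on $\gamma$. We define the \emph{slack}
\[
 \Sigma:=\sum_e\left(C_e^\gamma-\min\{C_e,1\}^{\gamma_*}\right).
\]
Let $U$ be the set of edges with $C_e\in[1/2,2]$. Put $\Delta_e:=|C_e-1|$ for $e\in U$ and $\Delta_e:=C_e^\gamma$ for $e\notin U$, and let $\Delta_i:=\sum_{e\ni i}\Delta_e$. Since $\gamma<\gamma_*$, each term of $\Sigma$ is at least a positive constant times $\Delta_e$. Also, $1\leq C_e^\gamma+\Delta_e$ for $e\in U$. Hence there is $K_0=K_0(\gamma)$ with
\begin{equation}\label{eq:defect}
 \sum_i\Delta_i\leq K_0\Sigma,\qquad|U|\leq n-1+K_0\Sigma .
\end{equation}
Fix $\eps_0\in(0,1/100]$ with $K_0\eps_0^{1-\gamma}\leq1/4$. We call a vertex \emph{clean} if $\Delta_i\leq\eps_0$. An edge $e\notin U$ at a clean vertex satisfies $C_e\leq\eps_0^{1-\gamma}\Delta_e$. So the weighted degree of a clean vertex differs from its degree in $U$ by at most $\eps_0$. Since $w_i\geq1-1/n$ by \eqref{eq:local}, this degree is at least one.

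\emph{Step 1: pendant vertices.} A clean vertex $i$ of degree one in $U$ will be called \emph{pendant}. Its edge in $U$ is its \emph{stalk}, and $c_i$ denotes the conductivity of the stalk. Two pendant vertices cannot share a stalk, because the pair would violate \eqref{eq:local}. Let $Y$ be the set of vertices that are not pendant, and let $k_j$ be the number of stalks at $j\in Y$. For any vertex $i$, let $v_i$ be the total conductivity of its edges other than stalks. By \eqref{eq:defect},
\begin{equation}\label{eq:vsum}
 \sum_{i\notin Y}v_i\leq\Sigma/4 .
\end{equation}

Let $\Lap_0$ be the Laplacian of the stalks. Estimating $(x_i-x_j)^2\leq2x_i^2+2x_j^2$ on all other edges, we get
\[
 \Lap\leq\mathcal N:=\Lap_0+2\,\mathrm{diag}(v).
\]
For pendant $i$, put $b_i:=c_i+2v_i$. Testing with a difference of two coordinate vectors gives
\begin{equation}\label{eq:b}
 b_i+b_{i'}\geq2\quad\text{for distinct pendant }i,i',\qquad\text{and}\qquad b_i\geq w_i\geq1-1/n .
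\end{equation}
The matrix $\mathcal N$ is block diagonal. Each block consists of a center $j\in Y$ and its $k_j$ pendant vertices. As $\f[C]\geq1$, at most one block has an eigenvalue below $1$. Let $j_0$ be its center, or any element of $Y$ if there is no such block. For $j\in Y\setminus\{j_0\}$, test the block with the value $1$ at $j$ and the value $4$ at its pendant vertices. Since $9c_i+32v_i\leq10$ for these vertices, we obtain $10k_j+2v_j\geq16k_j+1$. Thus
\begin{equation}\label{eq:kj}
 v_j\geq3k_j\qquad\text{for all }j\in Y\setminus\{j_0\}.
\end{equation}

\emph{Step 2: the slack controls $Y$.} For $j\in Y$, let $d_j$ be the number of edges of $U$ that join $j$ to $Y$. Let $B$ consist of $j_0$ and all vertices that are not clean, so that $|B|\leq K(\Sigma+1)$. Consider $j\in Y\setminus B$. If $k_j=0$, then $d_j\geq2$. If $k_j\geq1$, then $d_j\geq v_j-\eps_0>2$ by \eqref{eq:kj}. In particular,
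\begin{equation}\label{eq:dj}
 d_j\geq2\qquad\text{for all }j\in Y\setminus B .
\end{equation}

Put $Y_2:=\{j\in Y\setminus B;\ d_j=2\}$ and $N:=\sum_{j\in Y\setminus Y_2}d_j$. The vertices of $Y_2$ carry no stalks. Each of them has a $U$-neighbor in $Y\setminus Y_2$. Otherwise it would form, with its two $U$-neighbors, a set of three vertices left by edges of total conductivity at most $2+3\eps_0$, contrary to \eqref{eq:local}. Hence $|Y_2|\leq N$. Moreover $|Y|\leq|Y_2|+N/3+|B|$. There are $n-|Y|$ stalks, so \eqref{eq:defect} gives
\[
 2|Y_2|+N=2(|U|-n+|Y|)\leq2|Y_2|+\frac23N+2|B|+2K_0\Sigma .
\]
Therefore $N\leq K(\Sigma+1)$. For $j\in Y\setminus\{j_0\}$, inequality \eqref{eq:kj} implies $w_j\leq v_j+2k_j\leq2v_j$, and subadditivity gives $v_j^\gamma\leq2d_j+\Delta_j$. Altogether,
\begin{equation}\label{eq:Y}
 |Y|+\sum_{j\in Y\setminus\{j_0\}}w_j^\gamma\leq K(\Sigma+1).
\end{equation}

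\emph{Step 3: the slack tends to zero.} Fix $W\geq2$ and $\delta\in(0,1)$, and let $H:=\{j_0\}\cup\{j;\ w_j>W\}\subset Y$. Let $X$ be the union of the blocks with centers outside $H$, and let $X'$ be the set of pendant vertices attached to $H$. The sets $H$, $X$ and $X'$ partition $V$. All vertices of $X$ have weighted degree at most $W$, and each block in $X$ has at most $1+2W$ vertices. By \eqref{eq:Y},
\[
 |H|-1\leq KW^{-\gamma}(\Sigma+1),\qquad|X|\leq KW(\Sigma+1).
\]
By \eqref{eq:b}, at most one $b_i$ is smaller than $1$, and by at most $1/n$. With \eqref{eq:vsum} this gives
\[
 \sum_{i\in X'}\min\{c_i,1\}^{\gamma_*}\geq\sum_{i\in X'}\left(\min\{b_i,1\}-2v_i\right)\geq|X'|-\frac1n-\frac\Sigma2 .
\]
The stalks of $X'$ do not meet $X$. For large $n$, Proposition \ref{prop:local} with the exponent $\gamma_*$ therefore yields
\[
 n-1\geq M_\gamma[C]\geq\Sigma+(1-\delta)|X|+|X'|-\frac1n-\frac\Sigma2 .
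\]
After rearranging,
\[
 \frac\Sigma2\leq|H|-1+\delta|X|+\frac1n\leq K\,(W^{-\gamma}+\delta W)(\Sigma+1)+\frac1n .
\]
We choose first $W$ large and then $\delta$ small. It follows that $\Sigma\to0$ as $n\to\infty$, uniformly in $C$.

\emph{Step 4: conclusion.} For large $n$, all vertices are clean, $|U|\leq n-1$, and the edges outside $U$ have total conductivity less than $1/2$. Every cut has conductivity at least $1/2$ by \eqref{eq:local}. So $U$ is a spanning tree, and $Y$ is the subtree of its inner vertices. If $|Y|\geq2$, two vertices of $Y$ have $d_j=1$. This contradicts \eqref{eq:dj}, since now $B=\{j_0\}$. Hence $U$ is a star with center $j_0$.

For pendant $i$ we have $b_i^\gamma\leq c_i^\gamma+4v_i$, and the numbers $v_i$ tend to zero uniformly. Consequently,
\[
 n-1\geq M_\gamma[C]\geq\sum_{i\neq j_0}\left(c_i^\gamma+\frac12v_i^\gamma\right)\geq\sum_{i\neq j_0}b_i^\gamma ,
\]
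and the last inequality is strict unless all $v_i$ vanish. Suppose that some $b_i$ equals $1-t$ with $t>0$. By \eqref{eq:b}, the last sum is then at least $1-t+(n-2)(1+\gamma t/2)$, which exceeds $n-1$ for large $n$. So all $b_i\geq1$. This forces $b_i=1$ and $v_i=0$, that is, $C$ is the star with unit conductivities.
\end{proof}

\begin{remark}
Some restriction on $n$ is necessary. The complete graph with conductivities $1/n$ has $\f=1$ and $M_\gamma=\frac12(n-1)n^{1-\gamma}$. It is cheaper than the star whenever $3\leq n<2^{1/(1-\gamma)}$.
\end{remark}

\subsection{Minimizers are asymptotically regular for $\gamma>\gamma_*$}

\begin{theorem}\label{thm:regular}
Let $\gamma\in(\gamma_*,1)$ be such that the optimal degree $d$ is unique. Consider networks $C=C^{(n)}$ on $n\to\infty$ vertices with $\f[C]\geq1$ and $M_\gamma[C]\leq(\kappa(\gamma)+o(1))n$. Then they have spanning subgraphs $H_n$ such that
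\begin{enumerate}
\item[(a)] all degrees of $H_n$ are at most $d$, and all but $o(n)$ of them equal $d$,
\item[(b)] $\max_{e\in H_n}|C_e-1/\rho(d)|\to0$ and $\sum_{e\notin H_n}C_e^\gamma=o(n)$,
\item[(c)] for every fixed $k$, the graph $H_n$ has $o(n)$ cycles of length $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Construct the shares of $c=(1+\delta)C$ as in the proof of Proposition \ref{prop:local}, with $\eta$ fixed and with $\delta\to0$, $W\to\infty$ sufficiently slowly. By \eqref{eq:hubs}, the inequalities $\sum_jp_{ij}\geq1$ and \eqref{eq:vertex} hold for all but $o(n)$ vertices. Hence the nonnegative losses
\[
 \lambda_e:=c_e^\gamma-\theta(p_{ij})-\theta(p_{ji}),\qquad e=(i,j),
\]
have sum $o(n)$.

For every $\zeta>0$ there is $\xi>0$ such that $\lambda_e\geq\xi c_e^\gamma$ whenever the triple $(c_e,p_{ij},p_{ji})$ has distance at least $\zeta$ from $(1/\rho(d),1/d,1/d)$. Indeed, for $c_e\leq\eta$ this follows from \eqref{eq:thin}. For $c_e\geq1$ it follows from Lemma \ref{lem:edge} and $\kappa<1$. The admissible triples with $\eta\leq c_e\leq1$ form a compact set, on which we use the strict inequality of Lemma \ref{lem:edge}.

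Let $\zeta\to0$ sufficiently slowly, and let $H_n$ consist of the edges whose triples have distance less than $\zeta$ from that point. Then (b) holds. By Theorem \ref{thm:cost}, $M_\gamma[C]=(\kappa+o(1))n$ with $\kappa=\frac d2\rho(d)^{-\gamma}$, so $H_n$ has $(d/2+o(1))n$ edges.

Since $p_{ij}\leq\min\{c_e,1\}\leq c_e^\gamma$, the edges outside $H_n$ carry shares of total size $o(n)$. A vertex with $\sum_jp_{ij}\geq1$ and degree less than $d$ in $H_n$ receives at least $1/(2d)$ from these edges, once $n$ is large. So only $o(n)$ vertices have degree less than $d$. Comparing with the number of edges, we see that the excesses of the degrees over $d$ sum to $o(n)$. After deleting $o(n)$ edges from $H_n$, we have both (a) and (b).

For (c) we use the measurable Kesten theorem of Ab\'ert, Glasner and Vir\'ag \cite{AGV}. It states that a $d$-regular unimodular random graph, $d\geq3$, which is almost surely infinite with adjacency norm at most $2\sqrt{d-1}$, is almost surely the $d$-regular tree. By (a) and (b), all but $o(n)$ vertices satisfy $w_i=d/\rho(d)+o(1)$. As the degrees of $H_n$ are bounded, all but $o(n)$ of its balls of a fixed radius consist of such vertices. Let $x\geq0$ be supported on one of these balls, and let $A_n$ be the unweighted adjacency matrix of $H_n$. Then \eqref{eq:local} gives
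\[
 (1-o(1))\Norm x^2\leq x^T\Lap[C]x\leq\frac{d\Norm x^2-x^TA_nx}{\rho(d)}+o(1)\Norm x^2 .
\]
Thus $x^TA_nx\leq(2\sqrt{d-1}+o(1))\Norm x^2$. Every subsequential local (Benjamini--Schramm) limit of $H_n$ is therefore a $d$-regular unimodular random graph with adjacency norm at most $2\sqrt{d-1}$. It is infinite, because this norm is less than $d$. So it is the tree, which proves (c).
\end{proof}

\subsection{Including the pumping power}

We return to the problem \eqref{eq:problem}.

\begin{corollary}\label{cor:energy}
Consider \eqref{eq:problem} on the complete graph with $n$ vertices and unit edge lengths.
\begin{enumerate}
\item[(a)] Let $\gamma<\gamma_*$ and $n\geq n_0(\gamma)$. Let one vertex have $S_i=(n-1)s$ and all others $S_j=-s$, where $s>0$. For all $\mu,\nu>0$, the unique minimizer is the star centered at the source, with conductivities $\max\{\mu,(s^2/\nu)^{1/(1+\gamma)}\}$.
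\item[(b)] Fix $\gamma\in(0,1)$ and $\mu,\nu>0$, and let $\Norm S^2=o(n)$ as $n\to\infty$. Then the minimal energy is $\left(\frac\nu\gamma\kappa(\gamma)\mu^\gamma+o(1)\right)n$. If $\gamma>\gamma_*$ and the optimal degree $d$ is unique, the conclusions of Theorem \ref{thm:regular} hold for $C/\mu$, where $C$ is any minimizer. In particular, $C$ has at least $(d/2-1-o(1))n$ independent loops.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\f[C]\geq\mu$ and write $M_\gamma[C]=(n-1)c^\gamma$. Theorem \ref{thm:star} gives $c\geq\mu$. Put $\beta:=2\gamma/(1+\gamma)<1$. Each sink has total inflow at least $s$, and each edge carries flow into at most one vertex. Subadditivity and H\"older's inequality give
\[
 (n-1)s^\beta\leq\sum_e|Q_e|^\beta\leq\Ekin[C]^{\gamma/(1+\gamma)}M_\gamma[C]^{1/(1+\gamma)} .
\]
Hence $\E[C]\geq(n-1)\left(s^2/c+\frac\nu\gamma c^\gamma\right)$. On $[\mu,\infty)$ the right-hand side is smallest precisely at the stated value of $c$, and the star attains this bound. Equality in the first inequality requires each sink to receive exactly $s$ through one edge. No sink then passes any flow on, so all these edges start at the source. Equality in H\"older's inequality requires $C_e$ to be proportional to $|Q_e|^{2/(1+\gamma)}$. This proves uniqueness.

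(b) On the constraint set we have $0\leq\Ekin[C]\leq\Norm S^2/\f[C]=o(n)$, see \cite[Lemma 2]{HV}. The claims follow from Theorems \ref{thm:cost} and \ref{thm:regular}.
\end{proof}

A unit source feeding equal sinks, as in the leaf example of \cite{HV}, meets the assumptions on $S$ in both parts of the corollary.

\section{Networks with a prescribed number of edges}\label{sec:AB}

Proposition \ref{prop:shares} applies to other budgets as well. We illustrate this by prescribing the number of edges and their total conductivity.

\begin{theorem}\label{thm:AB}
Fix a real number $d>2$. Let $C$ be a network on $n$ vertices with at most $dn/2$ edges and $\sum_eC_e\leq dn/2$. As $n\to\infty$, the following bounds hold uniformly in $C$.
\begin{enumerate}
\item[(a)] If $d\geq29$, then $\f[C]\leq d-2\sqrt{d-1}+o(1)$.
\item[(b)] If all edges have conductivity $1$, then $\f[C]\leq\max\{d/2,\ d-2\sqrt{d-1}\}+o(1)$.
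\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_0$ be the constant in the respective bound. Suppose that $\f[C]\geq(1+\delta)^2\lambda_0$ for some $\delta\in(0,1)$ and arbitrarily large $n$. Put $\lambda:=(1+\delta)\lambda_0$ and apply Proposition \ref{prop:shares} to $c:=C/\lambda$. At most $dn/(\lambda W)$ vertices of this network have weighted degree above $W$. The shares on edges with $c_e\leq\eta$ sum to at most $d\eta n$. By Definition \ref{def:adm} and \eqref{eq:linear}, the two shares of any other edge sum to at most $\Psi(c_e)$, where $\Psi(t):=\max\{\min\{t,1\},\psi(t)\}$. Hence
\[
 1-\frac d{\lambda W}-d\eta\leq\frac1n\sum_e\Psi(c_e).
\]
It suffices to bound the right-hand side by a constant less than $1$ that does not depend on $W$ and $\eta$. In case (b), such a constant is $\frac d2\Psi(1/\lambda)$, by \eqref{eq:psi}.

In case (a), note that $\psi'(r^2)=2(1+r)/(1+2r+2r^2)^2$ decreases in $r>0$, so $\psi$ is concave. Let $T$ be its tangent line at $r^2=1/\rho(d)$. Then $T$ is increasing, $T\geq\psi$, $T(0)\geq0$, and
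\[
 T(1)-1=\frac{1-2r-8r^2-6r^3}{(1+2r+2r^2)^2}.
\]
This is positive, because $r\leq1/(\sqrt{28}-1)<0.234$. So $T\geq\Psi$ on $[0,\infty)$, and
\[
 \frac1n\sum_e\Psi(c_e)\leq\frac1n\sum_eT(c_e)\leq\frac d2\,T(1/\lambda)<\frac d2\,T(1/\rho(d))=1 .\qedhere
\]
\end{proof}

\begin{remark}
By Friedman's theorem, (a) is asymptotically attained for every integer $d\geq29$, and (b) for every integer $d\geq15$. For even $d\leq14$, bound (b) is attained by the complete bipartite graph $K_{d/2,\,n-d/2}$, whose Fiedler number is $d/2$. These graphs also show that (a) needs a lower bound on $d$, although we do not claim that $29$ is the best one. The case $d=4$ of (b) is an asymptotic form of the conjecture in \cite{Kol} on the optimality of $K_{2,n-2}$. Its exact form is not addressed here.
\end{remark}

\section{Appendix}

We prove Lemma \ref{lem:theta}. Throughout, $\gamma\in[\gamma_*,1)$ and $\eps=1-\gamma$. Let $x_0>102$ be the minimum point of $R$ from Section \ref{sec:critical}, and put $D:=\lfloor x_0\rfloor$. Then $\kappa=\min\{R(D),R(D+1)\}$.

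\subsection{Some properties of the function $R$}

Set $y(x):=u(x)/u(x_0)$, with $u$ from \eqref{eq:dR}. With $t=\sqrt{x-1}$ we have
\[
 m(x):=\frac{xR'(x)}{R(x)}=\eps\,(1-y(x)),\qquad\alpha(x):=-\frac{xy'(x)}{y(x)}=\frac{t^2+1}{2t^2}\left(1+\frac{2t}{t^2-1}\right).
\]
Thus $\alpha>1/2$ everywhere, and $\alpha\leq5/8$ for $x\geq101$. Define $x_1>x_0$ by $y(x_1)=2/3$. Since
\[
 \frac{x^2R''}R=m^2-m+xm'=m^2-\eps(1-y)+\eps\alpha y>\eps\left(\frac32y-1\right),
\]
the function $R$ is strictly convex on $(2,x_1]$.

On $[D,D+1]$ we have $|\log y|\leq\frac58\cdot\frac1{102}$, and so $|y-1|\leq1/160$. In particular $D+1<x_1$. On this interval $|m|\leq\eps/160$, whence $R\leq R(x_0)e^{\eps/16000}$. Therefore
\begin{equation}\label{eq:near}
 R(x_0)\leq\kappa\leq R(x_0)e^{\eps/16000},\qquad|xR'(x)|\leq\frac{\eps\kappa}{150}\quad\text{for }x\in[D,D+1].
\end{equation}
The two bounds on $\alpha$ also give
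\begin{align*}
 \log\frac{R(x_1)}{R(x_0)}&=\eps\int_{2/3}^1\frac{1-y}{\alpha y}\,dy\geq\frac{8\eps}5\left(\log\frac32-\frac13\right)>\frac\eps{10},\\
 \log\frac{R(x_0/2)}{R(x_0)}&=\eps\int_{x_0/2}^{x_0}(y-1)\,\frac{dx}x\geq\eps\int_0^{\log2}\frac z2\,dz>\frac\eps{10}.
\end{align*}
Together with \eqref{eq:near} and the monotonicity of $R$ on both sides of $x_0$, this shows that
\begin{equation}\label{eq:far2}
 R(x)>\kappa\,(1+\eps/150)\qquad\text{if }2<x\leq x_0/2\ \text{ or }\ x\geq x_1 .
\end{equation}
As $x_0/2>50$, we have proved \eqref{eq:far}.

\subsection{Construction of the function $\theta$}

Put $\sigma_-:=-R'(D)\geq0$ and $\sigma_+:=R'(D+1)>0$. For $k\in\Z$ and $p\geq0$, let
\[
 F_k(p):=\sigma_-(Dp-k),\qquad G_k(p):=\sigma_+(k-(D+1)p),
\]
and define
\[
 \tau(p):=\min_{k\in\Z}\max\{F_k(p),G_k(p)\},\qquad\theta(p):=\kappa p+\tau(p).
\]
Up to scaling and a linear term, $\tau$ is Gomory's mixed-integer function \cite{GJ}. Both $F_k(p)$ and $G_k(p)$ are additive in the pair $(k,p)$. Hence $\tau$ and $\theta$ are subadditive.

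To prove (i), note that for $p\in\{0,1\}$ no integer lies strictly between $Dp$ and $(D+1)p$. The maximum in the definition of $\tau$ is then nonnegative for all $k$, and it vanishes for $k=Dp$. So $\tau(0)=\tau(1)=0$. Given $p\in[0,1]$, let $k$ be the largest integer with $G_k(p)<\tau(p)$. Then $F_k(p)\geq\tau(p)$ and $G_{k+1}(p)\geq\tau(p)$. Consequently,
\[
 \tau(1-p)\leq\max\{F_{D-k}(1-p),G_{D-k}(1-p)\}=\max\{-F_k(p),-G_{k+1}(p)\}\leq-\tau(p).
\]

The functions $F_k$ have slope $-DR'(D)$, and the functions $G_k$ have slope $-(D+1)R'(D+1)$. By \eqref{eq:near}, $\tau$ is Lipschitz continuous with constant $\eps\kappa/150$. This proves (ii) and shows that $\theta\geq0$.

For (iii), let $x:=1/p>2$. If $x>x_1$, then (ii) and \eqref{eq:far2} give $\theta(p)\leq\kappa(1+\eps/150)p<pR(x)$. If $x\leq x_1$, we choose $k=1$ in the definition of $\tau$ and use the convexity of $R$:
\[
 \frac{\theta(p)}p\leq\kappa+\max\{R'(D)(x-D),\ R'(D+1)(x-D-1)\}\leq R(x).
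\]
By strict convexity, equality requires $x\in\{D,D+1\}$ and $R(x)=\kappa$. This completes the proof of Lemma \ref{lem:theta}. \qed

\end{document}
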